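# A SHARP CONDITION ON THE RADIUS UPDATE FOR ADAPTIVE SAMPLING TRUST-REGION OPTIMIZATION WITHOUT SAMPLE SIZE INFLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive sampling trust-region method ASTRO-DF has two safeguards against estimation error: it inflates its sample sizes over time, and it demands sufficient decrease. We ask when both can be removed. For nearly normal estimation errors, the answer depends only on the contraction and expansion factors $\gamma_1<1<\gamma_2$ of the radius. The method converges almost surely for every smooth objective bounded below and every choice of sampling constants if and only if $\gamma_1^2+\gamma_2^2\le 2$. It then needs $o(\epsilon^{-2})$ iterations and $o(\epsilon^{-6})$ oracle calls, almost surely and in expectation. The noise takes over the role of sufficient decrease: with exact function values the same method can cycle. The customary choice $\gamma_2=1/\gamma_1$ always violates the condition, and can lose every dimension-free polynomial complexity exponent on $\|\boldsymbol x\|^2/2$.

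## 1 INTRODUCTION

Our subject is the stochastic optimization problem

$$\min_{\boldsymbol x\in\mathbb R^d}\ f(\boldsymbol x):=\mathbb E[F(\boldsymbol x,\xi)],\tag{1}$$

in which $f$ is smooth, possibly nonconvex, and has a finite infimum $f^*$. A simulation returns independent replications of $F(\boldsymbol x,\xi)$ and no derivatives. The sample variance of $n$ replications is denoted by $\hat\sigma_F^2(\boldsymbol x,n)$.

ASTRO-DF (Shashaani et al. 2018) replicates at each point until the standard error falls below $\kappa\Delta_k^2/\sqrt{\lambda_k}$, where $\Delta_k$ is the trust-region radius and $\lambda_k\to\infty$. Ha, Shashaani, and Tran-Dinh (2021) equip it with diagonal Hessian models and weaken two safeguards. They slow the inflation $\lambda_k$ to a power of $\log k$. They also allow the acceptance threshold $\eta_1$ to be zero, so that any estimated improvement is accepted without contracting the radius. The decrease in their supermartingale argument is proportional to $\eta_1$, so the argument does not cover that value.

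The convergence proofs for stochastic trust regions that we know need the estimation error to be small relative to the decrease that the ratio test demands. This is so for STORM (Chen et al. 2018; Blanchet et al. 2019; Jin et al. 2025) and for the tail condition of Rinaldi et al. (2024). Inflation eventually enforces it, and gives ASTRO-DF an almost sure oracle complexity of $\epsilon^{-6}$ times a logarithmic factor under independent sampling (Ha et al. 2024). Common random numbers improve the exponent, but we do not consider them. In the most recent analyses, inflation is either required (Shashaani et al. 2026) or may be a constant above a threshold set by unknown problem constants (Dzahini et al. 2026).

We ask what happens when both relaxations of Ha et al. (2021) are carried to the end. Can $\lambda_k$ be constant, $\kappa$ arbitrarily large, and $\eta_1=0$? The errors may then exceed the demanded decrease forever. We show that the deciding condition is

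$$\gamma_1^2+\gamma_2^2\le2.\tag{2}$$

Under (2), Theorem 6 gives convergence and complexity bounds without logarithms for all sampling constants. Corollary 7 gives a version that needs no knowledge of any problem constant and only four moments of the noise. When (2) fails, Theorem 8 gives a convex problem in two variables on which the method almost surely does not converge, and Theorem 9 shows that the complexity bounds fail too.

Some ingredients have precedents. Anderson and Ferris (2001) analyze a noisy direct search that uses only comparisons of estimates. Conn et al. (2009) accept simple decrease in a deterministic trust region, but contract the radius when they do. Moment conditions on step-size factors appear in Auger and Hansen (2013) and Dzahini et al. (2026). Those conditions involve negative powers and keep the step size from collapsing, whereas (2) keeps it from growing. Our potential has the form used by Chen et al. (2018). The new point is to match its weight to the noise rather than to the demanded decrease.

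### 1.1 ASTRO-DF Without Inflation

An *estimate with tolerance* $\tau$, written $\bar F(\boldsymbol x;\tau)$, has nominal standard error $\tau$. Our main example is the mean of

$$N=\min\{n\ge\lambda:\ \hat\sigma_F^2(\boldsymbol x,n)+n^{-1}\le n\tau^2\}\tag{3}$$

fresh replications, with a fixed integer $\lambda\ge2$. Algorithm 1 differs from that of Ha et al. (2021) in three ways.

1. Sampling does not depend on $k$. The term $n^{-1}$ in (3), due to Chow and Robbins (1965), guards against premature stopping.
2. A failed criticality test counts as an unsuccessful iteration, as in Ha and Shashaani (2023). This replaces the contraction loop.
3. The incumbent is estimated afresh for the ratio test, as in STORM. Our proof uses this, because the step depends on the first estimate through the model Hessian.

**Algorithm 1** ASTRO-DF without inflation

**Require:** $\boldsymbol X_0=\boldsymbol x_0$, $0<\Delta_0\le\Delta_{\max}$, $0\le\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, and $\mu,\kappa_{\rm ias},\kappa_{\rm oas}>0$. For $k=0,1,2,\ldots$:

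1. *Model construction.* Estimate $f$ at $\boldsymbol X_k$ and $\boldsymbol X_k\pm\Delta_k\boldsymbol e_i$, $i=1,\dots,d$, with tolerance $\kappa_{\rm ias}\Delta_k^2$. Form $\boldsymbol G_k$ and $\mathcal D_k$ as in Definition 1. If $\Delta_k>\mu\|\boldsymbol G_k\|$, declare the iteration unsuccessful and go to Step 4.
2. *Subproblem.* Choose a step $\boldsymbol S_k$ with $\|\boldsymbol S_k\|\le\Delta_k$. Its predicted reduction is $P_k=-\boldsymbol G_k^\intercal\boldsymbol S_k-\frac12\boldsymbol S_k^\intercal\mathcal D_k\boldsymbol S_k$.
3. *Ratio.* With two new estimates, set $\hat\rho_k=[\bar F(\boldsymbol X_k;\kappa_{\rm oas}\Delta_k^2)-\bar F(\boldsymbol X_k+\boldsymbol S_k;\kappa_{\rm oas}\Delta_k^2)]/P_k$.
4. *Update.*
$$(\boldsymbol X_{k+1},\Delta_{k+1})=\begin{cases}(\boldsymbol X_k+\boldsymbol S_k,\ \min\{\gamma_2\Delta_k,\Delta_{\max}\})&\text{if }\hat\rho_k\ge\eta_2\text{ [very successful]},\\(\boldsymbol X_k+\boldsymbol S_k,\ \Delta_k)&\text{if }\eta_1\le\hat\rho_k<\eta_2\text{ [successful]},\\(\boldsymbol X_k,\ \gamma_1\Delta_k)&\text{otherwise [unsuccessful]}.\end{cases}$$

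### 1.2 Notations and Definitions

Let $\mathcal F_k$ be the history before iteration $k$, and let $\mathcal G_k$ also contain the model and the step. We write $\Phi$ for the standard normal distribution function, $x^+=\max\{x,0\}$, and $C$ for constants that may change between lines. Let $T_\epsilon=\min\{k:\|\nabla f(\boldsymbol X_k)\|\le\epsilon\}$. Iteration $k$ makes $w_k$ oracle calls, and $W_\epsilon=\sum_{k<T_\epsilon}w_k$.

**Definition 1** (diagonal model). If $\bar F_0$ and $\bar F_{\pm i}$ are the estimates of Step 1, then $G_{k,i}=(\bar F_{+i}-\bar F_{-i})/(2\Delta_k)$, and $\mathcal D_k$ is diagonal with entries $(\bar F_{+i}-2\bar F_0+\bar F_{-i})/\Delta_k^2$. The Cauchy step maximizes the predicted reduction along $-\boldsymbol G_k$ in the trust region.

**Definition 2** ($\omega$-normal estimates). An estimate is $\omega$-normal if its standardized error $Z=(\bar F(\boldsymbol x;\tau)-f(\boldsymbol x))/\tau$ satisfies, conditionally on everything observed earlier,

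$$|\Pr\{Z\le z\}-\Phi(z)|\le\frac{\omega}{1+|z|}\quad\text{for all }z\in\mathbb R.$$

The following assumptions are in force unless stated otherwise.

**Assumption 1** The function $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.

**Assumption 2** For some $\kappa_{fcd}\in(0,1]$, every step satisfies $P_k\ge\frac12\kappa_{fcd}\|\boldsymbol G_k\|\min\{\|\boldsymbol G_k\|/\|\mathcal D_k\|,\Delta_k\}$.

**Assumption 3** All estimates are $\omega$-normal for some $\omega\in[0,1]$. An estimate with tolerance $\tau$ uses at most $C(1+\tau^{-2})$ calls in conditional expectation.

A small $\omega$ restricts the shape of the errors. It does not restrict their size relative to $\Delta_k^2$.

## 2 EFFECTS OF ESTIMATION ERROR ON A SINGLE ITERATION

We first observe that no deterministic argument can handle $\eta_1=0$. Let $f(\boldsymbol x)=\frac a2(x_1+x_2)^2$ with $a\mu>1$, and use exact function values and exact model minimizers. Put $u=x_1+x_2$ and start in the open set $\sqrt2|u|<\Delta_0<\sqrt2a\mu|u|$. The criticality test passes, $\mathcal D_k=aI$, and the step $-u(1,1)$ sends $u$ to $-u$. Thus $\hat\rho_k=0$, the step is accepted, and the radius is kept. The method cycles between two nonstationary points, whatever $\gamma_1$ and $\gamma_2$ are.

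### 2.1 Distribution of the Errors

Rule (3) meets Assumption 3, with any prescribed $\omega>0$, once $\Delta_{\max}$ is small enough. This is a uniform version of the theorem of Anscombe (1952).

**Lemma 1** Suppose that

$$\inf_{\boldsymbol x}\operatorname{Var}F(\boldsymbol x,\xi)>0\quad\text{and}\quad\sup_{\boldsymbol x}\mathbb E|F(\boldsymbol x,\xi)-f(\boldsymbol x)|^4<\infty.\tag{4}$$

Then rule (3) has $\mathbb E[N]\le C(1+\tau^{-2})$, and its estimates are $\omega(\tau)$-normal with $\omega(\tau)\to0$ as $\tau\to0$, uniformly in $\boldsymbol x$.

*Proof.* Let $\sigma^2$ be the variance at $\boldsymbol x$, and let $\bar E_n$ and $\hat\sigma_n^2$ be the mean error and sample variance of $n$ replications. Both are reverse martingales, so Doob's inequality gives, uniformly in $\boldsymbol x$,

$$\Pr\Big\{\sup_{n\ge m}|\hat\sigma_n^2-\sigma^2|>a\Big\}\le\frac C{ma^2},\qquad\Pr\Big\{\sup_{n\ge m}|\bar E_n|>a\Big\}\le\frac C{m^2a^4}.\tag{5}$$

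Since $N\le\lambda+1+\tau^{-2}(1+\sup_{n\ge2}\hat\sigma_n^2)$, the first inequality bounds $\mathbb E[N]$.

Always $N\ge1/\tau$. For $\tau<1/\lambda$ we therefore have $\hat\sigma_N^2\le N\tau^2\le\hat\sigma_{N-1}^2+(N-1)^{-1}+\tau^2$. Let $\tau\to0$ along any sequence of points $\boldsymbol x$, and put $n_*=\lceil\sigma^2/\tau^2\rceil$. By (5), $N/n_*\to1$ in probability. Kolmogorov's inequality then gives $(N\bar E_N-n_*\bar E_{n_*})/\sqrt{n_*}\to0$ in probability. By Lyapunov's central limit theorem, $Z=\bar E_N/\tau$ is asymptotically standard normal. Hence $\sup_{\boldsymbol x,z}|\Pr\{Z\le z\}-\Phi(z)|\to0$.

To insert the weight $1+|z|$, let $z\ge1$ and $\mathcal E=\{N<\sigma^2/(2\tau^2)\}$. On $\mathcal E$ we have $\hat\sigma_N^2<\sigma^2/2$. Both parts of (5), with $m=\lceil1/\tau\rceil$, give

$$\Pr\{|Z|>z,\ \mathcal E\}\le C\min\{\tau,\tau^{-2}z^{-4}\}\le Cz^{-4/3}.$$

The second part also gives $\Pr\{|Z|>z,\ \mathcal E^c\}\le Cz^{-4}$. So $z\Pr\{|Z|>z\}\to0$ as $z\to\infty$, uniformly in $\boldsymbol x$ and small $\tau$, which completes the proof. □

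Let $R_k=f(\boldsymbol X_k)-f(\boldsymbol X_k+\boldsymbol S_k)$ be the true reduction, and let $Z,Z'$ be the standardized errors in Step 3. With $s=\sqrt2\kappa_{\rm oas}$ and $V_k=(Z-Z')/\sqrt2$,

$$\hat\rho_k=(R_k+s\Delta_k^2V_k)/P_k.$$

Every $\omega$-normal error with $\omega\le1$ satisfies, for $z\ge0$,

$$\Pr\{|Z|>z\}\le4/(1+z).\tag{6}$$

**Lemma 2** For all $u$, $\ |\Pr\{u+V_k\ge0\mid\mathcal G_k\}-\Phi(u)|\le15\omega/(1+|u|)$.

*Proof.* The event is $\{Z'\le Z+v\}$ with $v=\sqrt2u$. Replace first $Z'$ and then $Z$ by an independent standard normal variable. Each replacement changes the probability by at most $\omega\,\mathbb E[(1+|Y\pm v|)^{-1}]$, where $Y$ is the other variable. Splitting at $|Y|=|v|/2$ and using (6) bounds this by $5\omega/(1+|v|/2)\le5\sqrt2\,\omega/(1+|u|)$. □

### 2.2 Probability of Expansion

Let $Z_k^{\max}$ be the largest absolute standardized error in Step 1, and put $B_k=2\sqrt d\,(L+2\kappa_{\rm ias}Z_k^{\max})$. By Taylor's theorem, each entry of $\boldsymbol G_k-\nabla f(\boldsymbol X_k)$ is at most $(L/2+\kappa_{\rm ias}Z_k^{\max})\Delta_k$ in absolute value, and each entry of $\mathcal D_k$ is at most $L+4\kappa_{\rm ias}Z_k^{\max}$. Consequently

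$$\|\boldsymbol G_k-\nabla f(\boldsymbol X_k)\|\le B_k\Delta_k,\qquad\|\mathcal D_k\|\le B_k,\qquad|R_k-P_k|\le B_k\Delta_k^2.\tag{7}$$

By (6), for each $\alpha>0$ there is $B(\alpha)$, depending only on $\alpha,d,L,\kappa_{\rm ias}$, with $\Pr\{B_k>B(\alpha)\mid\mathcal F_k\}\le\alpha$. By (7), an iteration that passes the criticality test is very successful whenever

$$sV_k\ge B_k-(1-\eta_2)P_k/\Delta_k^2.\tag{8}$$

**Lemma 3** Let $\alpha\in(0,1/2)$, and let $\pi_k$ be the probability, given $\mathcal F_k$, that iteration $k$ is very successful.

(i) There is $K$ such that $\pi_k\ge1-\alpha$ whenever $\|\nabla f(\boldsymbol X_k)\|\ge K\Delta_k$.

(ii) If $\kappa_{\rm ias}\ge8/(\alpha\mu)$, $s\ge2B(\alpha/4)/\alpha$ and $\omega\le\alpha/68$, then always $\pi_k\ge\frac12-\alpha$.

*Proof.* Put $B=B(\alpha/4)$. For (i), let $K\ge2B+1/\mu$. On $\{B_k\le B\}$ we have $\|\boldsymbol G_k\|\ge(K-B)\Delta_k$, so the test passes and $P_k\ge\frac12\kappa_{fcd}(K-B)\Delta_k^2$. By Lemma 2, (8) then fails with probability at most $\alpha/2$ if $K$ is large.

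For (ii), failure of the test implies $|G_{k,1}|<\Delta_k/\mu$. This confines the later of the two standardized errors in $G_{k,1}$ to an interval of length $4/(\mu\kappa_{\rm ias})$, which has probability at most $\alpha/4+2\omega$. Also $\Pr\{sV_k\ge B\mid\mathcal G_k\}\ge\frac12-\alpha/4-15\omega$. Now (8) gives $\pi_k\ge\frac12-3\alpha/4-17\omega\ge\frac12-\alpha$. □

The next lemma transfers summability from the radii to the gradients. It holds for all $\gamma_1,\gamma_2$. Set $g_k=\min\{\|\nabla f(\boldsymbol X_k)\|,\Delta_{\max}\}$.

**Lemma 4** Let $p,m>0$ and $Y_k=g_k^{p+m}\Delta_k^{-m}$. Then $g_k^p\le Y_k+\Delta_k^p$, and there are $\varrho<1$ and $C$ such that

$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le\varrho Y_k+C\Delta_k^p.$$

*Proof.* The first claim follows by considering $g_k\ge\Delta_k$ and $g_k<\Delta_k$. For the second, note that $g_{k+1}\le g_k+L\Delta_k$ and $\Delta_{k+1}\ge\gamma_1\Delta_k$. Choose $\alpha$ small, and then $K\ge\gamma_2$ large enough for Lemma 3(i), so that

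$$\varrho:=(1+L/K)^{p+m}(\gamma_2^{-m}+\alpha\gamma_1^{-m})<1.$$

If $g_k\ge K\Delta_k$, then $\gamma_2\Delta_k\le\Delta_{\max}$, and Lemma 3(i) gives $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le\varrho Y_k$. Otherwise $Y_{k+1}\le(K+L)^{p+m}\gamma_1^{-m}\Delta_k^p$. □

## 3 CONSISTENCY AND COMPLEXITY ANALYSIS

When noise dominates, the ratio test is close to a fair coin, which multiplies $\Delta_k^2$ by $(\gamma_1^2+\gamma_2^2)/2$ on average. This suggests (2). The difficulty is that descent steps bias the coin toward expansion, while ascent steps are often accepted. One particular weight in the potential controls both effects. Put

$$c=\sqrt{\pi/2},\qquad\nu=\frac{cs}{\gamma_2^2-\gamma_1^2},\qquad\Psi_k=f(\boldsymbol X_k)-f^*+\nu\Delta_k^2.$$

The function $\log\Phi$ is concave with slope $1/c$ at zero, so $\Phi(u)\le\frac12e^{u/c}$. Since $(1-v)e^v\le1$,

$$(c-u)^+\Phi(u)\le c/2\quad\text{for all }u\in\mathbb R.\tag{9}$$

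Equality holds at $u=0$. In the proof below, this makes the fair coin the worst case.

**Theorem 5** Let (2) hold. There are $\omega_0,\theta>0$ such that, if $\omega\le\omega_0$,

$$\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\le\Psi_k-\theta\Delta_k^2\quad\text{for all }k.$$

If (2) is strict, one can take

$$\omega_0=\frac{2-\gamma_1^2-\gamma_2^2}{120(\gamma_2^2-\gamma_1^2)},\qquad\theta=\frac\nu4(2-\gamma_1^2-\gamma_2^2).$$

In neither case does $\omega_0$ depend on $\Delta_{\max}$.

*Proof.* Let $u=R_k/(s\Delta_k^2)$, which is $\mathcal G_k$-measurable, and let $c'=\nu(1-\gamma_1^2)/s\in(0,c)$. The update rule gives

$$\Psi_{k+1}-\Psi_k\le\Delta_k^2\,[\nu(\gamma_1^2-1)+sJ_k],\tag{10}$$

where $J_k$ equals $c-u$, $c'-u$ or $0$ on very successful, successful and unsuccessful iterations, respectively.

Suppose the criticality test passes and $\eta_2P_k\ge hs\Delta_k^2$ for some $h\ge0$. Acceptance implies $u+V_k\ge0$, and a very successful iteration has $u+V_k\ge h$. Hence

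$$J_k\le(c'-u)^+\,\mathbb I\{u+V_k\ge0\}+[(c-u)^+-(c'-u)^+]\,\mathbb I\{u+V_k\ge h\}.$$

The first coefficient is at most $c(1+|u|)$ and the second lies in $[0,c]$. Lemma 2 therefore gives $\mathbb E[J_k\mid\mathcal G_k]\le\psi_h(u)+30c\omega$, where

$$\psi_h(u)=(c'-u)^+\Phi(u)+[(c-u)^+-(c'-u)^+]\Phi(u-h).$$

The value $h=0$ is always allowed, and $\psi_0\le c/2$ by (9). If the test fails, then $J_k=0$. Substituting in (10) and using $cs=\nu(\gamma_2^2-\gamma_1^2)$,

$$\mathbb E[\Psi_{k+1}-\Psi_k\mid\mathcal F_k]\le\nu\Delta_k^2\Big[\frac{\gamma_1^2+\gamma_2^2}2-1+30\omega(\gamma_2^2-\gamma_1^2)\Big].\tag{11}$$

This proves the strict case.

Now let equality hold in (2), and put $B=B(1/2)$. On $\{B_k\le B\}$, either the test fails or Assumption 2 allows the constant

$$h=\frac{\eta_2\kappa_{fcd}}{2\mu s}\min\Big\{1,\frac1{\mu B}\Big\}>0.$$

The function $\psi_h$ is continuous, vanishes on $[c,\infty)$, tends to zero at $-\infty$, and is strictly below $\psi_0$ on $(-\infty,c)$. So $0\le\sup\psi_h=c/2-\zeta$ for some $\zeta>0$. Since $\Pr\{B_k\le B\mid\mathcal F_k\}\ge1/2$, we may subtract $s\zeta\Delta_k^2/2$ from the right side of (11). Take $\omega_0=\zeta/(120c)$ and $\theta=s\zeta/4$. □

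**Theorem 6** Let (2) hold and $\omega\le\omega_0$. Whatever the values of $\kappa_{\rm ias},\kappa_{\rm oas}>0$ and $\eta_1\ge0$,

(i) $\sum_k\|\nabla f(\boldsymbol X_k)\|^2<\infty$ almost surely, and in particular $\nabla f(\boldsymbol X_k)\to0$;

(ii) $\epsilon^2T_\epsilon\to0$ and $\epsilon^6W_\epsilon\to0$ as $\epsilon\to0$, almost surely and in expectation.

*Proof.* Theorem 5 gives $\sum_k\mathbb E[\Delta_k^2]\le\Psi_0/\theta$. Summing Lemma 4 with $(p,m)=(2,4)$ gives $\sum_k\mathbb E[g_k^6\Delta_k^{-4}]<\infty$. By Assumption 3, $\mathbb E[w_k\mid\mathcal F_k]\le C\Delta_k^{-4}$. Therefore

$$\mathbb E\sum_kg_k^2<\infty\quad\text{and}\quad\mathbb E\sum_kg_k^6w_k<\infty.\tag{12}$$

The first bound implies (i). For $\epsilon<\Delta_{\max}$,

$$\epsilon^2T_\epsilon\le\sum_k\epsilon^2\,\mathbb I\{g_k>\epsilon\},\qquad\epsilon^6W_\epsilon\le\sum_k\epsilon^6w_k\,\mathbb I\{g_k>\epsilon\}.\tag{13}$$

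Each term tends to zero with $\epsilon$ and is dominated by the corresponding term of (12). Dominated convergence, applied pathwise and then in expectation, proves (ii). □

Gratton et al. (2024) pass from summability to a little-$o$ bound in a similar way for deterministic methods.

With rule (3), Theorem 6 needs $\Delta_{\max}$ to be small enough for the normal approximation. A slowly shrinking cap removes this last dependence on unknown quantities.

**Corollary 7** Let Assumptions 1 and 2, (2) and (4) hold, and use rule (3). Cap each $\Delta_k$ at a deterministic $\bar\Delta_k\downarrow0$, where $\bar\Delta_0=\Delta_{\max}$, $\bar\Delta_{k+1}\ge\gamma_1\bar\Delta_k$ and $k\bar\Delta_k^2\to\infty$. Then, for all values of the remaining parameters, $\epsilon^2T_\epsilon\to0$ and $\epsilon^6W_\epsilon\to0$ almost surely.

*Proof.* By Lemma 1, all estimates are $\omega_0$-normal from some deterministic iteration on. Theorem 5 applies from there, since its proof uses only upper bounds on $\Delta_{k+1}$. The proof of Lemma 4 is unchanged with $g_k=\min\{\|\nabla f(\boldsymbol X_k)\|,\bar\Delta_{k+1}\}$. So both sums in (13) tend to zero almost surely.

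Let $n=\lceil\epsilon^{-2}\rceil$. For small $\epsilon$ we have $\bar\Delta_n>\epsilon$, and hence $g_k>\epsilon$ for all $k<\min\{T_\epsilon,n\}$. Thus $\epsilon^2\min\{T_\epsilon,n\}\to0$. It follows that $T_\epsilon<n$ for small $\epsilon$, and then (13) holds. □

## 4 FAILURE BEYOND THE THRESHOLD

Our first example shows that (2) is necessary, for any acceptance thresholds and any subproblem solver. Once (2) fails, the radius can stay away from its cap only by decaying faster than the objective permits.

**Theorem 8** Let $\gamma_1^2+\gamma_2^2>2$, and fix $\eta_1,\eta_2,\mu,\kappa_{fcd}$. There are a convex $f\in C^2(\mathbb R^2)$ satisfying Assumption 1 and constants $\kappa_{\rm ias},\kappa_{\rm oas},\omega_1>0$ with the following property. For all $\omega\le\omega_1$ and all $\boldsymbol x_0,\Delta_0,\Delta_{\max}$,

$$\limsup_{k\to\infty}\|\nabla f(\boldsymbol X_k)\|>0\quad\text{almost surely.}$$

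*Proof.* By continuity, choose $p\in(1,2)$, $\alpha\in(0,1/2)$ and $b>0$ with

$$(\tfrac12-\alpha)\gamma_2^p+(\tfrac12+\alpha)\gamma_1^p\ge1+2b.\tag{14}$$

Let $a=1/(p-1)>1$ and

$$f(\boldsymbol x)=\int_{x_1}^\infty\big(1+(t^+)^2\big)^{-a/2}\,dt+\tfrac12x_2^2.$$

This function is nonnegative, convex and $C^2$, and we can take $L=a$. Choose $\kappa_{\rm ias}$, $\kappa_{\rm oas}$ and $\omega_1$ as in Lemma 3(ii).

*The radius does not vanish.* Call iteration $k$ large if $\Delta_k>\Delta_{\max}/\gamma_2$. On other iterations, (14) gives $\mathbb E[\Delta_{k+1}^p\mid\mathcal F_k]\ge(1+2b)\Delta_k^p$. If $n'$ is the first large iteration at or after $n$, optional stopping yields

$$2b\,\mathbb E\sum_{n\le k<n'}\Delta_k^p\le\Delta_{\max}^p.$$

Hence $\sum_k\Delta_k^p<\infty$ almost surely on the event $\mathcal A$ that only finitely many iterations are large.

We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k-a_k+b_k$, then $\sum a_k<\infty$ almost surely on $\{\sum b_k<\infty\}$. With Lemma 4 for $m=1$, it gives $\sum_kg_k^p<\infty$ almost surely on $\mathcal A$.

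On the other hand, Hölder's inequality gives $\|\boldsymbol X_k-\boldsymbol x_0\|\le\sum_{j<k}\Delta_j=\mathcal O(k^{1-1/p})$ on $\mathcal A$. Since $\|\nabla f(\boldsymbol x)\|\ge(1+x_1^2)^{-a/2}$ and $a(p-1)=1$, the term $g_k^p$ is at least a positive multiple of $1/k$. This contradicts summability, so $\Pr(\mathcal A)=0$.

*The gradient does not vanish.* Suppose $\|\nabla f(\boldsymbol X_k)\|\le\Delta_k$. Consider the event that the standardized errors at $\boldsymbol X_k\pm\Delta_k\boldsymbol e_2$ lie in $\pm[z,z+1]$ and the other three in Step 1 lie in $[-1,1]$. On it,

$$\|\mathcal D_k\|\le C,\qquad|G_{k,1}|\le C\Delta_k,\qquad|G_{k,2}|\ge(\kappa_{\rm ias}z-C)\Delta_k,$$

with $C$ independent of $z$. For a large fixed $z$ the criticality test passes, and

$$\tfrac12\kappa_{fcd}|G_{k,2}|\Delta_k\le P_k\le|G_{k,2}||S_{k,2}|+2C\Delta_k^2$$

forces $|S_{k,2}|\ge\kappa_{fcd}\Delta_k/4$. On this event $B_k$ is bounded by a constant, and by (8) the step is accepted if $sV_k$ exceeds that constant. After decreasing $\omega_1$, all of this has conditional probability at least some constant $\alpha'>0$. When it happens, $\partial f/\partial x_2=x_2$ changes by at least $\kappa_{fcd}\Delta_k/4$.

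On $\{\nabla f(\boldsymbol X_k)\to0\}$, almost surely infinitely many large iterations have $\|\nabla f(\boldsymbol X_k)\|\le\Delta_k$. By the conditional Borel–Cantelli lemma, the gradient then changes by at least $\kappa_{fcd}\Delta_{\max}/(4\gamma_2)$ infinitely often. So this event has probability zero. □

In high dimension the failure reaches the simplest strongly convex problem.

**Theorem 9** Let $\gamma_1^q+\gamma_2^q>2$ for some $q\in[1,2]$, and fix $\mu>0$ and $\bar\eta\in(0,1)$. There is $A>0$ such that the following holds for every even $m\ge2$ and all sufficiently large $d$. Run Algorithm 1 on $f(\boldsymbol x)=\|\boldsymbol x\|^2/2$ from $\boldsymbol x_0\ne0$, with Cauchy steps, $\omega=0$, and

$$\kappa_{\rm ias}=\sqrt2,\qquad\kappa_{\rm oas}=Ad^{1/q-1/2},\qquad\eta_2\le\bar\eta\,d^{1/q-1}.$$

Then $\sup_k\mathbb E\|\boldsymbol X_k\|^{-m}<\infty$. Almost surely, $\nabla f(\boldsymbol X_k)\not\to0$ and $T_\epsilon\ge\epsilon^{-(m-1)}$ for all small $\epsilon$.

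The case $q=2$ covers every pair that violates (2). The case $q=1$ covers every pair $\gamma_2=1/\gamma_1$, with arbitrary fixed thresholds.

*Proof.* Choose $p\in(0,q)$, $\alpha\in(0,1/4)$ and $b>0$ satisfying (14) and $\gamma_2^{-1}+\alpha\gamma_1^{-1}\le1-2b$. We condition on $\mathcal F_k$ throughout and write

$$r=\|\boldsymbol X_k\|,\qquad t=\Delta_k/r,\qquad\chi=r/\|\boldsymbol X_{k+1}\|,\qquad\Gamma=\Delta_{k+1}/\Delta_k.$$

Here $\boldsymbol G_k=\boldsymbol X_k+\Delta_k\boldsymbol Z$ for a standard normal vector $\boldsymbol Z$. It is independent of $\mathcal D_k$, because sums and differences of independent standard normal errors are independent. Let $Z_\parallel$ be the component of $\boldsymbol Z$ along $\boldsymbol X_k$, and let $Z_\perp$ be the norm of the rest. With $y=1/t+Z_\parallel$ and $n=(y^2+Z_\perp^2)^{1/2}$, the angle $\vartheta$ between $\boldsymbol G_k$ and $\boldsymbol X_k$ has $\cos\vartheta=y/n$. Since $\|\boldsymbol X_{k+1}\|\ge r\sin\vartheta$, the iterates are almost surely nonzero. Given $\boldsymbol Z$, the curvature $Q=\boldsymbol G_k^\intercal\mathcal D_k\boldsymbol G_k/\|\boldsymbol G_k\|^2$ is normal with mean $1$ and variance at most $12$.

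*Step 1: progress is slow.* We have $\chi^{-2}=1-2l\cos\vartheta+l^2$ for some $l\in[0,t]$. If $t\le1/2$, then $\chi\le2$ and

$$1-\chi^{-2}\le2l|y|/Z_\perp-l^2\le2/Z_\perp+Z_\parallel^2/Z_\perp^2.$$

If $t>1/2$, then $\chi^2\le\sin^{-2}\vartheta\le1+(2+|Z_\parallel|)^2/Z_\perp^2$. For fixed $j$, $\mathbb E[Z_\perp^{-j}]=\mathcal O(d^{-j/2})$. In both cases, therefore,

$$\mathbb E(\chi^m-1)^+\le C_md^{-1/2}.\tag{15}$$

*Step 2: expansions are frequent.* Choose $B\ge1$ so that, for large $d$, the event

$$\mathcal E=\{|Z_\parallel|\le B,\ |Q|\le B,\ \sqrt d/2\le Z_\perp\le2\sqrt d\}$$

has probability at least $1-\alpha/2$. On $\mathcal E$ and for large $d$, the criticality test passes and the Cauchy step has length $\Delta_k$. Then $R_k/\Delta_k^2=y(y-Z_\parallel)/n-\frac12$ and $P_k/\Delta_k^2=n-Q/2$. Put $\beta=d^{1/q-1/2}\ge1$. Since $\eta_2n\le\bar\eta y^2/n+\eta_2Z_\perp$ and $\eta_2Z_\perp\le2\beta$,

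$$\frac{R_k-\eta_2P_k}{s\Delta_k^2}\ge\frac1{\sqrt2A}\Big[\frac{(1-\bar\eta)y^2}{\beta n}-4B\Big].\tag{16}$$

Given the model, the probability of a very successful iteration is $\Phi$ of the left side. Choose $A$ with $\Phi(-4B/(\sqrt2A))\ge\frac12-\frac\alpha2$. Then, for every $t$, with probability at least $\frac12-\alpha$ the event $\mathcal E$ occurs and the iteration is very successful.

Let $t_*=ad^{-1/(2q)}$ with $a\in(0,1]$. If $t\le t_*$ and $d$ is large, then on $\mathcal E$ we have $y\ge1/(2t_*)$ and

$$y^2/n\ge\tfrac12\min\{y,\ y^2/Z_\perp\}\ge\beta/(16a).$$

By (16), a small $a$ independent of $d$ gives $\pi_k\ge1-\alpha$ for $t\le t_*$.

*Step 3: long steps move outward.* Choose $t_0\le1/(2\gamma_2)$ so small that

$$(1+t_0)^{-m-p}(1+2b)\ge1+b,\qquad(1-t_0)^{-m}\le\min\Big\{2,\frac{1-b}{1-2b}\Big\}.$$

For $t>t_0$ and large $d$, we have $|\cos\vartheta|\le t_0/4$ on $\mathcal E$. An accepted step then has $\chi^{-2}\ge1+t_0^2/2$, and by Step 2 this happens with probability at least $1/4$. With (15), this gives a constant $c_0\in(0,1)$, independent of $d$, such that

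$$\mathbb E[\chi^m]\le1-c_0\quad\text{for }t>t_0.\tag{17}$$

*Step 4: a Lyapunov function.* Let $M=3/c_0$, $\delta=b\gamma_1/4$, and

$$\varphi(t)=M-\min\{t,1\}^p+\delta t_*^{p+1}/t,\qquad\Lambda_k=r^{-m}\varphi(t).$$

The next value of $t$ is $\Gamma\chi t$. Put $D=r^m\mathbb E[\Lambda_{k+1}]-\varphi(t)$, and take $d$ large enough that $t_*<t_0$.

First let $t\le t_0$ and $\gamma_2\Delta_k\le\Delta_{\max}$. Then $(1+t_0)^{-1}\le\chi\le(1-t_0)^{-1}$ and $\Gamma\chi t\le1$, so

$$D=M(\mathbb E[\chi^m]-1)-t^p(\mathbb E[\chi^{m+p}\Gamma^p]-1)+\frac{\delta t_*^{p+1}}t(\mathbb E[\chi^{m-1}\Gamma^{-1}]-1).$$

By Step 2 and the choice of $t_0$, the second expectation is at least $1+b$. The third is at most $2/\gamma_1$, and at most $1-b$ if $t\le t_*$. Since $p<q$, we have $d^{-1/2}=o(t_*^p)$. For large $d$, (15) thus gives

$$D\le-\frac{b\delta t_*^{p+1}}{2t}\ \text{ if }t\le t_*,\qquad D\le-\frac{bt_*^p}4\ \text{ if }t_*<t\le t_0.$$

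Next let $t>t_0$. By (17) and $\varphi\ge M-1$, for large $d$,

$$D\le M(1-c_0)+\frac{2\delta t_*^{p+1}}{\gamma_1t_0}-(M-1)\le-1.$$

In each of these three ranges, $D\le-\delta'\varphi(t)$ for some $\delta'\in(0,1)$ that may depend on $d$.

In the remaining case, $t\le t_0$ and $\gamma_2\Delta_k>\Delta_{\max}$. Both $\Delta_{k+1}$ and $\|\boldsymbol X_{k+1}\|$ are then at least $\gamma_1\Delta_{\max}/\gamma_2$, so $\Lambda_{k+1}\le C$.

Altogether $\mathbb E[\Lambda_{k+1}\mid\mathcal F_k]\le(1-\delta')\Lambda_k+C$. As $\Lambda_k\ge\|\boldsymbol X_k\|^{-m}$, the moment bound follows. Fatou's lemma then excludes $\boldsymbol X_k\to0$.

Finally, Markov's inequality and a union bound give $\Pr\{T_\epsilon\le k\}\le C(k+1)\epsilon^m$. For $\epsilon=2^{-j}$ and $k=2^{(j+1)(m-1)}$ this is summable in $j$. The Borel–Cantelli lemma and the monotonicity of $T_\epsilon$ prove the last claim. □

## 5 CONCLUSION

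With nearly normal errors, Algorithm 1 converges for all objectives satisfying Assumption 1 and all sampling constants exactly when $\gamma_1^2+\gamma_2^2\le2$. A pair such as $(0.7,1.2)$ makes both inflation and sufficient decrease unnecessary, and removes the logarithm from the oracle complexity. No reciprocal pair has this property. Our counterexamples use fixed, large sampling constants, so they do not conflict with the guarantees for $\lambda_k\to\infty$. The analysis is asymptotic, and we have not measured finite-budget performance. The sharp condition remains open when the ratio test reuses the model's replications or uses common random numbers.
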